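# Mundlak's Theorem for the Lasso: A Sharp Penalty Threshold in High-Dimensional Correlated Random Effects Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares in a correlated random effects regression returns the fixed effects estimator of the slopes, whatever the individual effects are. We ask whether this protection survives when the regression is fitted by the Lasso. The answer depends on the difference between the penalty $\mu$ on the slopes and the penalty $\nu$ on the Mundlak-Chamberlain terms.

If $\nu$ is a fixed fraction of $\mu$ smaller than one, the slopes satisfy the fixed effects oracle inequalities, and their desparsified version is asymptotically a fixed effects estimator. This holds simultaneously for all vectors of individual effects. The customary choice $\nu=\mu$ loses the protection. Its worst-case rate is logarithmic and its confidence intervals can have coverage tending to zero, even when Mundlak's specification is exact. Under Gaussian errors, the threshold for valid inference is $\mu-\nu=\bar\sigma\sqrt{\log N/N}$, where $\bar\sigma$ is the largest standard deviation of a within score. The constant is sharp, and the number of covariates does not enter.

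*Keywords:* Panel data, Lasso, Mundlak-Chamberlain device, fixed effects, oracle inequality, uniform inference.

*JEL codes:* C13, C23, C55.

## 1. Introduction

We study the panel data model
$$y_{it}=v_{it}'\beta^*+c_i+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
with $T\ge2$ fixed and $p$ time varying covariates $v_{it}$. The contribution of any observed time invariant covariates $w_i$ is included in $c_i$. The correlated random effects approach regresses $y_{it}$ on $v_{it}$ and a time invariant vector $h_i$. The standard choices are
$$h_i=(1,w_i',\bar v_i')'\quad\text{(Mundlak)},\qquad h_i=(1,w_i',v_{i1}',\dots,v_{iT}')'\quad\text{(Chamberlain)},\tag{2}$$
where $\bar v_i$ is the time average.

Much of the appeal of this regression comes from an identity going back to Mundlak (1978): the least squares coefficient on $v_{it}$ is the fixed effects estimator. A poor model for $c_i$ may spoil the coefficients on $w_i$, but it cannot affect the slopes.

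Kock (2016) fits the regression with Chamberlain's (1982) regressors by the Lasso, using one penalty level for all coefficients. His results assume that $E(c_i\mid X_i)$ is linear, with weakly sparse coefficients for estimation and sparse coefficients for inference. Mundlak's identity suggests that these assumptions should be unnecessary for the slopes. We determine when this is true.

Let $\mu\asymp\sqrt{\log p/N}$ be the penalty on the slopes and $\nu$ the penalty on $h_i$. Our results are the following.

1. For $\nu\le\mu$, the slope estimator is a weighted fixed effects Lasso with weights in $[\mu-\nu,\mu+\nu]$. When the time invariant regressors have full rank, every such weighted Lasso arises from some vector of effects.
2. For $\nu\le(1-\eta)\mu$ with $\eta>0$ fixed, the fixed effects error bounds and the expansion of the desparsified Lasso hold simultaneously for all $c\in\mathbb R^N$.
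3. For $\nu=\mu$, Gaussian errors and effects of bounded mean square, the worst-case $\ell_2$ error is of exact order $(\log p)^{-1/2}$. A single desparsified slope can have a bias of order $1/\log p$. For a fixed ratio $\nu/\mu>1$ the estimator can be inconsistent.
4. In the same setting, put $\mu-\nu=\vartheta\bar\sigma\sqrt{\log N/N}$. Confidence intervals are valid for $\vartheta>1$ and can have coverage tending to zero for $\vartheta<1$.

Standardizing the columns creates the required gap for Mundlak's regressors but need not create it for Chamberlain's. The more flexible specification can therefore be the less robust one.

### 1.1. Related literature

Wooldridge (2019) and Arkhangelsky and Imbens (2024) extend Mundlak's approach without penalization. High-dimensional versions include Kock (2016), Wooldridge and Zhu (2020), Semenova et al. (2023), Clarke and Polselli (2023) and Chen (2025). Their correlated random effects results require a model for the heterogeneity that can be estimated well. Our Theorems 1–3 require no such model.

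Belloni et al. (2016) remove $c_i$ by demeaning, which is equivalent to leaving individual intercepts unpenalized (Babii et al., 2023). Their rates are our benchmark, and we do not improve on them. We characterize when the single penalized regression, which also delivers coefficients on $w_i$, inherits them. To our knowledge this has not been done before.

Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2019) weaken the sparsity needed for inference in cross sections, but do not allow an unrestricted nuisance parameter for each individual. Competition between two $\ell_1$ penalties is familiar from the data shared Lasso (Gross and Tibshirani, 2016; Ollier and Viallon, 2017). It also appears in Takada and Fujisawa (2020), whose estimator changes behaviour at equal weights. The bias in Theorem 4 is related to the many-covariates bias of Cattaneo et al. (2019), although here it arises when the slope vector is zero.

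Section 2 gives the setup. Sections 3 and 4 treat estimation and inference with a proportional gap. Section 5 treats equal penalties, Section 6 gives the sharp threshold, and Section 7 concludes. Proofs are in the appendix.

## 2. Setup and notation

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\|x\|_{NT}=\|x\|/\sqrt{NT}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\max}$ the largest absolute entry and $\|\cdot\|_{\ell_\infty}$ the largest absolute row sum. The subgaussian norm is $\|\cdot\|_{\psi_2}$.

A bar denotes an individual mean and a dot the deviation from it. The matrices $V$, $\dot V$ and $Z$ have the $NT$ rows $v_{it}'$, $\dot v_{it}'$ and $z_{it}'=(v_{it}',h_i')$. The matrices $\bar V$ and $H$ have the $N$ rows $\bar v_i'$ and $h_i'$. A single subscript on these or on a square matrix selects a column. Put $X_i=(w_i',v_{i1}',\dots,v_{iT}')'$, $X=(X_1,\dots,X_N)$ and
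$$\hat\Sigma=\frac{\dot V'\dot V}{NT},\quad \Sigma=E\hat\Sigma,\quad\Omega=\Sigma^{-1},\quad\xi=\frac{\dot V'\epsilon}{NT},\quad\hat\Gamma=\frac{Z'Z}{NT},\quad\Gamma=E\hat\Gamma .$$
The support $J$ of $\beta^*$ has at most $s$ elements, $s\ge1$, and $L=\log(N\vee\dim X_1)$. Limits are taken as $N\to\infty$.

### 2.2. The estimator

Let $\hat\gamma=(\hat\beta',\hat\phi')'$ be any minimizer of
$$\tfrac12\|y-Z\gamma\|_{NT}^2+\sum_j\mu_j|\beta_j|+\sum_l\omega_l|\phi_l|,\qquad \mu_j,\omega_l\ge0,\tag{3}$$
and put $r=y-Z\hat\gamma$ and $\Delta=\hat\beta-\beta^*$. For now $H$ may be any matrix whose column span contains that of $\bar V$. The *replication cost* of covariate $j$ is
$$\nu_j=\min\Big\{\sum_l\omega_l|a_l|:\ Ha=\bar V_j\Big\}.$$
If all $\omega_l$ equal $\nu$, both choices in (2) give $\nu_j\le\nu$. Kock's estimator uses Chamberlain's regressors with $\mu_j=\omega_l=\mu$.

The fixed effects criterion is $Q(\beta)=\frac12\|\dot y-\dot V\beta\|_{NT}^2$. It does not involve $c$.

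## 3. An identity and oracle inequalities

**Theorem 1.** *Suppose that $\nu_j\le\mu_j$ for all $j$. For every $c\in\mathbb R^N$, $\hat\beta$ minimizes*
$$Q(\beta)+\sum_j\lambda_j|\beta_j|\quad\text{for some }\lambda_j\in[\mu_j-\nu_j,\ \mu_j+\nu_j].\tag{4}$$
*Conversely, let $H$ be as in (2) with full column rank. Then every minimizer of every criterion in (4) is a value of $\hat\beta$ for some $c$.*

With all penalties zero this is Mundlak's identity. In general the effects act on $\hat\beta$ only through the weights. If $\nu_j=\mu_j$, they can remove the penalty on covariate $j$ entirely.

To obtain rates we impose:

- **A1.** The pairs $(X_i,\epsilon_i)$ are i.i.d. and $E(\epsilon_i\mid X_i)=0$.
- **A2.** $\|b'X_1\|_{\psi_2}\le K\|b\|$ for all $b$, $\|\epsilon_{1t}\|_{\psi_2}\le K$, and the smallest eigenvalue of $\Sigma$ is at least $\kappa>0$.

Neither assumption mentions $c$. Below, $C$ denotes positive constants depending only on $T,K,\kappa$ and, where they appear, the constants $\eta,M,\rho,\vartheta$. The constant $A$ is sufficiently large in terms of the same quantities. Throughout, $\mu$ is nonrandom and
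$$\mu\ge A\sqrt{L/N},\qquad s\mu^2\le1 .\tag{5}$$

**Theorem 2.** *Let A1 and A2 hold and fix $\eta\in(0,1]$. There is an event determined by $(X,\epsilon)$, of probability at least $1-C/N$, on which the following holds. For all $c\in\mathbb R^N$, all $s$-sparse $\beta^*$, all $H$, and all penalties with*
$$\mu_j\le\mu,\qquad\mu_j-\nu_j\ge\eta\mu\qquad(j=1,\dots,p),\tag{6}$$
*one has*
$$\|\Delta\|\le C\sqrt s\,\mu,\qquad\|\Delta\|_1\le Cs\mu,\qquad\|\Delta\|_\infty\le C\mu\Big(\|\Omega\|_{\ell_\infty}+s\sqrt{L/N}\Big).$$

The $\ell_2$ bound of Kock (2016), which concerns all coefficients, has an additional term of order $(\mu\|\phi^*\|_1)^{1/2}$, where $\phi^*$ contains the Mundlak-Chamberlain coefficients. Under (6) the slopes are free of this term, and $\phi^*$ need not exist. Thresholding $\hat\beta$ at the sup-norm bound recovers the signs of $\beta^*$ whenever its nonzero entries exceed twice that bound in absolute value.

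Condition (6) holds for $\mu_j=\mu$ and $\omega_l=\mu/2$. This is the equal-penalty Lasso after doubling the columns of $H$, a rescaling that changes the eigenvalue and tail constants in Kock's analysis only by bounded factors.

Now suppose the columns are *standardized*: each penalty is a common level $\mu_0$ times the root mean square of its column. For Mundlak's regressors,
$$\mu_j-\nu_j\ \ge\ \mu_0\Big\{\big(\hat\Sigma_{jj}+\|\bar V_j\|^2/N\big)^{1/2}-\big(\|\bar V_j\|^2/N\big)^{1/2}\Big\}\ \ge\ \mu_0/C$$
with high probability, so (6) holds with $\mu=C\mu_0$. For Chamberlain's regressors with constant variances over time, standardization produces no such gap.

## 4. Uniformly valid confidence intervals

Fix a slope $j\le p$. We use the desparsified Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) in Kock's form. Let $\hat\psi$ minimize $\frac12\|Z_j-Z_{-j}\psi\|_{NT}^2+A\sqrt{L/N}\,\|\psi\|_1$, and put $\hat\tau^2=Z_j'(Z_j-Z_{-j}\hat\psi)/(NT)$. Let $\hat\Theta_j$ have $j$th entry $1/\hat\tau^2$ and remaining entries $-\hat\psi/\hat\tau^2$. Define
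$$\hat b_j=\hat\beta_j+\frac{\hat\Theta_j'Z'r}{NT},\qquad\hat\sigma_j^2=\frac1N\sum_i\Big(\frac1T\sum_t\hat\Theta_j'z_{it}\,r_{it}\Big)^2 .$$
The interval is $I_j=[\hat b_j\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_j/\sqrt N]$. Let $s_j$ be the number of nonzero entries of $\Omega_j$, and let $\sigma_j^2=\operatorname{Var}(\sqrt N\,\Omega_j'\xi)$.

- **A3.** The vector $h_i$ is as in (2), the smallest eigenvalue of $\Gamma$ is at least $\kappa$, $\sigma_j^2\ge\kappa$, and $(s+s_j)\mu\sqrt L\to0$.

**Theorem 3.** *Let A1–A3 hold. Suppose that (6) and $\max_l\omega_l\le\mu$ hold with probability tending to one. Then, for every fixed $M$ and uniformly over $s$-sparse $\beta^*$,*
$$\sup_{c\in\mathbb R^N}\sqrt N\,\big|\hat b_j-\beta_j^*-\Omega_j'\xi\big|=o_p(1),\qquad\sup_{\|c\|^2\le MN}|\hat\sigma_j-\sigma_j|=o_p(1).\tag{7}$$
*Consequently $P(\beta_j^*\in I_j)\to1-\alpha$, uniformly over such $\beta^*$ and all possibly random $c$ with $\|c\|^2\le MN$. If $\dot r_{it}$ replaces $r_{it}$ in $\hat\sigma_j$, the restriction on $c$ can be dropped.*

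The term $\Omega_j'\xi$ is also the leading term of the desparsified Lasso on demeaned data. Thus (7) is Mundlak's identity up to $o_p(N^{-1/2})$. The sparsity requirement involves only the within regression.

## 5. Equal penalties

In this section and the next we use Chamberlain's regressors with $\mu_j=\mu$ and $\omega_l=\nu$, and we assume:

- **A4.** a) Given $(X,c)$, the $\epsilon_i$ are independent $N(0,\Lambda(X_i))$, and the eigenvalues of $\Lambda(X_i)$ lie in $[\kappa,K^2]$.
 b) $P(\|c\|^2\le MN)\to1$.
 c) $N\mu^2=N^{o(1)}$, and $s\le N^{1/2-\varepsilon}$ for some fixed $\varepsilon>0$.

The effects may depend on the whole design in any way, and the errors may be heteroskedastic and serially correlated. Part c) covers both $\mu\asymp\sqrt{L/N}$ and Kock's choice $\mu\asymp L/\sqrt N$, provided $L=N^{o(1)}$.

All counterexamples below allow any $p\ge N$ compatible with (5). They have $\beta^*=0$ and no $w_i$. They satisfy A1–A4 for $j=1$, with $M=1$ and with $K,\kappa$ depending only on $T$.

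**Theorem 4.** *Let $\mu$ satisfy (5) and A4c).*

*(a) Under A1, A2 and A4, if $\nu\le\mu$ then $\|\hat\beta-\beta^*\|=O_p\big((N\mu^2)^{-1/2}\big)$.*

*(b) Let $\nu=\mu$. There is a model with i.i.d. individuals and $E(v_{it}v_{it'}')=1\{t=t'\}I_p$ in which $c_i$ is exactly linear in $\bar v_i$, its Chamberlain coefficients satisfy $4\mu\|\phi^*\|_1\le1$, and, with probability tending to one,*
$$\|\hat\beta-\beta^*\|\ge\frac1{C\sqrt{N\mu^2}},\qquad\hat\beta_1\vee\hat b_1\le-\frac1{CN\mu^2}.$$
*Moreover $P(\beta_1^*\in I_1)\to0$. The same holds if the columns are standardized.*

*(c) Let $\nu=\rho\mu$ with $\rho>1$ fixed. There is a model with i.i.d. individuals, independent standard normal covariates and $c_i$ exactly linear in $\bar v_i$ in which $\|\hat\beta-\beta^*\|\to_p(1-1/\rho)/(2\sqrt T)$.*

The equal-penalty Lasso is therefore consistent without any model for the effects, but with the usual tuning its worst-case rate is logarithmic.

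The model in (b) meets the weak sparsity condition of Theorem 1 in Kock (2016). It does not contradict his selection and inference results, which require $\phi^*$ to have $o(\sqrt N)$ nonzero entries. In the same model, Theorem 3 gives valid root-$N$ inference after halving $\nu$, or after switching to standardized Mundlak regressors.

## 6. The sharp threshold

Theorem 1 suggests that $\mu-\nu$ must dominate $\|\xi\|_\infty$, which is of order $\sqrt{\log p/N}$. A smaller gap is in fact enough. Put $\bar\sigma^2=\max_l\operatorname{Var}(\sqrt N\,\xi_l)$.

**Theorem 5.** *Let $\mu$ satisfy (5) and A4c), and let $\mu-\nu=\vartheta\bar\sigma\sqrt{\log N/N}$ with $\vartheta\ge0$ fixed.*

*(a) If $\vartheta>1$ and A1–A4 hold, then $\sqrt N(\hat b_j-\beta_j^*-\Omega_j'\xi)=o_p(1)$ and $P(\beta_j^*\in I_j)\to1-\alpha$.*

*(b) If $\vartheta<1$, let all covariates and errors be independent standard normal. There are effects $c=c(X)$ with $\|c\|^2\le N$ for which $\hat\beta_1/\mu\to_p-\infty$ and $P(\beta_1^*\in I_1)\to0$.*

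Part (a) holds along every sequence of models satisfying the assumptions, so it is a uniform statement.

The proof shows that all selected covariates lie in a set of size $O(\mu^{-2})=N^{1-o(1)}$ that is determined by $(X,c)$. This is why $p$ disappears. About $N^{1-\vartheta^2/2}$ members of that set have a within score exceeding the gap, and each can add a bias of order $1/N$. The total crosses $N^{-1/2}$ at $\vartheta=1$.

## 7. Conclusion

Mundlak's theorem survives the Lasso when reproducing the time average of a covariate is sufficiently cheaper than using the covariate itself. The customary common penalty does not meet this requirement, and halving the penalty on the time invariant block restores it.

Two questions remain open. Theorems 4(a) and 5(a) use Gaussian concentration, and we have not extended them to all subgaussian errors. Also, the effects in Theorem 5(b) depend on the whole design. For i.i.d. individuals we have proved failure of inference at a zero gap, but not for every $\vartheta<1$.

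## 8. Appendix

We abbreviate "with probability tending to one" by w.h.p. We use four standard facts. The first three follow from Vershynin (2012, Corollary 5.17, Lemmas 5.2 and 5.4, Proposition 5.34).

- **F1.** An average of $N$ i.i.d. variables with bounded subexponential norm deviates from its mean by more than $x$ with probability at most $2e^{-N(x^2\wedge x)/C}$.
- **F2.** The norm of a symmetric $k\times k$ matrix is at most twice the maximum of its absolute quadratic form over a fixed set of at most $9^k$ unit vectors. With F1, a Gram matrix of $O(k)$ of our regressors is within $O_p(\sqrt{k/N})$ of its mean when $k\le N$.
- **F3.** A $B$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2B^2)}$.
- **F4** (Stein's identity). If $(Y,G)$ is centered Gaussian and $F$ is Lipschitz, then $E[YF(G)]=\sum_l\operatorname{Cov}(Y,G_l)\,E\,\partial_lF(G)$.

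### 8.1. The identity and the oracle inequalities

*Proof of Theorem 1.* Put $g=\bar V'\bar r/N$. Since $V'r/(NT)=-\nabla Q(\hat\beta)+g$ and $-\nabla Q(\hat\beta)=\xi-\hat\Sigma\Delta$, the optimality conditions for (3) are
$$H_l'\bar r/N\in\omega_l\,\partial|\hat\phi_l|,\qquad(\xi-\hat\Sigma\Delta+g)_j\in\mu_j\,\partial|\hat\beta_j| .\tag{8}$$
If $Ha=\bar V_j$, the first condition gives $|g_j|\le\sum_l\omega_l|a_l|$. Hence $|g_j|\le\nu_j$. Take $\lambda_j=\mu_j-g_j\operatorname{sign}\hat\beta_j$ if $\hat\beta_j\ne0$, and $\lambda_j=\mu_j+\nu_j$ otherwise. The second condition then shows that $\hat\beta$ minimizes (4).

Conversely, let $\beta$ minimize (4). Its optimality conditions allow us to choose $g_j\in[-\nu_j,\nu_j]$ with $-\nabla_jQ(\beta)+g_j\in\mu_j\partial|\beta_j|$. The representations $\bar V_j=Ha_j$ are unique, and the $a_j$ are nonnegative with disjoint supports. By full rank there is $b\in\mathbb R^N$ with $H_l'b/N=\omega_lg_j/\nu_j$ on the support of each $a_j$ and $H_l'b=0$ elsewhere, where $0/0=0$. Then $\bar V'b/N=g$. For $c=b+\bar V(\beta-\beta^*)-\bar\epsilon$, the point $(\beta,0)$ has $\bar r=b$ and satisfies (8). ∎

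Suppose that $\nu_j\le\mu_j\le\mu$ and $\|\xi\|_\infty\le\mu$. Then (8) gives $\|\hat\Sigma\Delta\|_\infty\le3\mu$. Multiplying by $\Delta$, and using $\Delta_j=\hat\beta_j$ for $j\notin J$, we also obtain
$$\Delta'\hat\Sigma\Delta\le\sum_{j\notin J}\big(|\xi_j|-\mu_j+\nu_j\big)|\Delta_j|+3\mu\|\Delta_J\|_1 .\tag{9}$$

**Lemma 1.** *Under A1 and A2 there is a constant $C_0$ such that, with $m=\lfloor N/(C_0L)\rfloor$, the following hold with probability at least $1-C/N$.*

*(a) Each of $\|\xi\|_\infty$, $\|\hat\Sigma-\Sigma\|_{\max}$ and $\|\Omega\hat\Sigma-I\|_{\max}$ is at most $C\sqrt{L/N}$, and $\max_i\|X_i\|_\infty\le C\sqrt L$.*

*(b) If $\|b\|_1^2\le m\|b\|^2$, then $b'\hat\Sigma b\ge\kappa\|b\|^2/2$ and $\|Vb\|_{NT}\le C\|b\|$. Under A3 the lower bound also holds for $\hat\Gamma$.*

*Proof.* Part (a) follows from F1, subgaussian tails and a union bound, since $\|\Omega_j\|\le1/\kappa$.

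By F1 and F2, all principal submatrices of $\hat\Sigma-\Sigma$ of order at most $2m$ have norm at most $\kappa/8$, except with probability $2(9p)^{2m}e^{-N/C}$. This is at most $C/N$ for large $C_0$. Split $b$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt m\le2\|b\|$. Hence $|b'(\hat\Sigma-\Sigma)b|\le\kappa\|b\|^2/2$. The same argument applies to $V'V/(NT)$ and $\hat\Gamma$. ∎

By (5), $s\le\mu^{-2}\le2C_0m/A^2$. Any given constant multiple of $s$ or $\mu^{-2}$ is therefore smaller than $m$ once $A$ is large.

*Proof of Theorem 2.* On the event of Lemma 1, $\|\xi\|_\infty\le\eta\mu/2$. By (9),
$$\Delta'\hat\Sigma\Delta+\tfrac12\eta\mu\|\Delta_{J^c}\|_1\le3\mu\|\Delta_J\|_1 .$$
Thus $\|\Delta\|_1\le7\eta^{-1}\sqrt s\,\|\Delta\|$, and Lemma 1(b) gives $\kappa\|\Delta\|^2/2\le3\mu\sqrt s\,\|\Delta\|$. This proves the first two bounds. For the third, follow Kock (2016) in writing $\Delta=\Omega\hat\Sigma\Delta-(\Omega\hat\Sigma-I)\Delta$, and use $\|\hat\Sigma\Delta\|_\infty\le3\mu$ and Lemma 1(a). ∎

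### 8.2. Uniform inference

**Lemma 2.** *Let A1–A3 hold and let all penalties be at most $C\mu$. There are $R_N=O_p(1)$ and $R_N'=o_p(1)$, depending only on $(X,\epsilon)$, such that*
$$\sqrt N\,|\hat b_j-\beta_j^*-\Omega_j'\xi|\le R_N\sqrt L\,(\|\Delta\|_1+s_j\mu),$$
$$|\hat\sigma_j-\sigma_j|\le R_N'+R_N\sqrt L\,(\|\Delta\|_1+s_j\mu\|r\|_{NT}).$$

*Proof.* Since $\dot v_{it}$ is linear in $z_{it}$, there is a nonrandom $\Theta_j$ with at most $(T+1)s_j$ nonzero entries such that $\Theta_j'z_{it}=\Omega_j'\dot v_{it}$. Since $\sum_t\dot v_{it}=0$, the vector $\Gamma\Theta_j$ is the $j$th unit vector $e_j$. So $\Theta_j$ is the $j$th column of $\Gamma^{-1}$.

We first record the nodewise bound, as in Lemma 7 of Kock (2016). Put $\psi=-\Theta_{j,-j}/\Theta_{jj}$, where $\Theta_{jj}=\Omega_{jj}\in[1/C,C]$. By F1, $\|Z_{-j}'(Z_j-Z_{-j}\psi)\|_\infty/(NT)\le C\sqrt{L/N}$ w.h.p. The argument for Theorem 2, with $g=0$, gives
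$$\|\hat\psi-\psi\|_1=O_p\big(s_j\sqrt{L/N}\big),\qquad\|Z_{-j}(\hat\psi-\psi)\|_{NT}=O_p\big(\sqrt{s_jL/N}\big).$$
Hence $\hat\tau^2=1/\Theta_{jj}+O_p(\sqrt{s_jL/N})$. As $\|\psi\|_1\le C\sqrt{s_j}$, it follows that
$$\|\hat\Theta_j-\Theta_j\|_1=O_p\big(s_j\sqrt{L/N}\big).\tag{10}$$

The first claim follows from (8), (10), Lemma 1(a) and the identity
$$\hat b_j-\beta_j^*-\Omega_j'\xi=(e_j-\hat\Sigma\Omega_j)'\Delta+(\hat\Theta_j-\Theta_j)'Z'r/(NT).$$
For the second, write
$$\sum_t\hat\Theta_j'z_{it}r_{it}=\sum_t\Omega_j'\dot v_{it}\epsilon_{it}-\sum_t\Omega_j'\dot v_{it}\,\dot v_{it}'\Delta+\sum_t(\hat\Theta_j-\Theta_j)'z_{it}r_{it}.$$
Divide by $T$ and take root mean squares over $i$. The first term gives $\sigma_j+o_p(1)$ by Chebyshev's inequality. The other two are bounded using $\max_{i,t}\|z_{it}\|_\infty=O_p(\sqrt L)$, $\|\dot V\Omega_j\|_{NT}=O_p(1)$ and (10). ∎

*Proof of Theorem 3.* Comparing (3) at $\hat\gamma$ and at $(\beta^*,0)$ gives
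$$\|r\|_{NT}^2\le\big(\|c\|/\sqrt N+\|\epsilon\|_{NT}\big)^2+2\mu\|\Delta\|_1 .\tag{11}$$
Theorem 2, Lemma 2 and A3 now give (7). By Lyapunov's theorem $\sqrt N\,\Omega_j'\xi/\sigma_j$ is asymptotically standard normal, and it involves neither $\beta^*$ nor $c$. With demeaned residuals, the last display in the proof of Lemma 2 holds with $\dot r$ in place of $r$, and $\|\dot r\|_{NT}\le\|\epsilon\|_{NT}+\|\dot V\Delta\|_{NT}=O_p(1)$ uniformly in $c$. ∎

### 8.3. Upper bounds for small gaps

The next lemma combines three known tools. These are the projection form of the Lasso residual (Tibshirani and Taylor, 2012), Gaussian concentration for penalized least squares (Bellec and Tsybakov, 2017), and counting by sparse eigenvalues (Bickel et al., 2009).

**Lemma 3.** *Under A1, A2 and A4 there is a set $U$, determined by $(X,c)$, such that w.h.p. $|U|\le C\mu^{-2}$ and $\operatorname{supp}\hat\beta\subseteq U$.*

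*Proof.* Condition on a value of $(X,c)$ for which Lemma 1(b) holds and $\|c\|^2\le MN$. By (8), $r=r(y)$ is the Euclidean projection of $y$ onto the convex set
$$\{u:\ \|V'u\|_\infty\le NT\mu,\ \|H'\bar u\|_\infty\le N\nu\}.$$
So $r(y)$ is unique and 1-Lipschitz in $y$.

First take the response to be $V\beta^*$, with residual $r_0$ and slope error $\Delta_0$. Comparison with $(\beta^*,0)$ gives
$$\tfrac12\|r_0\|_{NT}^2\le\mu\big(\|\Delta_{0,J}\|_1-\|\Delta_{0,J^c}\|_1\big).$$
Lemma 1(b) therefore applies to $\Delta_0$, and $\|r_0\|_{NT}^2\ge\Delta_0'\hat\Sigma\Delta_0\ge\kappa\|\Delta_0\|^2/2$. Together these give $\|r_0\|_{NT}\le C\mu\sqrt s\le C$. By the Lipschitz property, $r^\circ=E(r\mid X,c)$ also satisfies $\|r^\circ\|_{NT}\le C$.

Define $U=\{l\le p:\ |V_l'r^\circ|/(NT)\ge\mu/2\}$. For any $U'\subseteq U$ with $|U'|\le m$, Lemma 1(b) gives
$$|U'|\mu^2/4\le\|V_{U'}'r^\circ/(NT)\|^2\le C .$$
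Since $4C\mu^{-2}<m$, this forces $|U|\le4C\mu^{-2}$.

Finally, $V_l'r/(NT)$ is a $C/\sqrt N$-Lipschitz function of the standardized errors. By F3 and (5), $\max_l|V_l'(r-r^\circ)|/(NT)<\mu/2$ w.h.p. If $\hat\beta_l\neq0$, then $|V_l'r|/(NT)=\mu$, so $l\in U$. ∎

*Proof of Theorems 4(a) and 5(a).* Put $\delta=\mu-\nu$. For $0\le\delta_1\le\delta$ let $D^2=\sum_{l\in U}(|\xi_l|-\delta_1)_+^2$. W.h.p. $\Delta$ is supported on $U\cup J$, which has at most $m$ elements. By (9) and Lemma 1(b),
$$\tfrac\kappa2\|\Delta\|^2+(\delta-\delta_1)\|\Delta_{J^c}\|_1\le\big(D+3\mu\sqrt s\big)\|\Delta\|.\tag{12}$$

Take $\delta_1=0$. Since $U$ is determined by $(X,c)$, we have $E(D^2\mid X,c)\le C|U|/N$ w.h.p. So $D^2=O_p(1/(N\mu^2))$. By A4c), $s\mu^2$ is of smaller order. This proves Theorem 4(a).

For Theorem 5(a), fix $1<\vartheta_2<\vartheta_1<\vartheta$ and take $\delta_1=\vartheta_1\bar\sigma\sqrt{\log N/N}$. Note that $\bar\sigma^2\ge\kappa^2/T$. Given $(X,c)$, each $\sqrt N\xi_l$ is centered Gaussian. By F1, all their conditional variances are at most $(\bar\sigma\vartheta_1/\vartheta_2)^2$ w.h.p.

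A standard normal $G$ satisfies $E(|G|-x)_+^2\le Ce^{-x^2/2}$ for $x\ge0$. Since $|U|\le N$ w.h.p., we get $D^2=O_p(N^{-\vartheta_2^2/2})$. Both $\delta-\delta_1$ and $\mu$ eventually exceed $N^{-1/2}$, so (12) and A4c) give
$$\sqrt L\,\|\Delta\|_1\le C\sqrt{NL}\,(D^2+s\mu^2)=o_p(1).$$
Lemma 2 and (11) complete the proof. ∎

### 8.4. The counterexamples

Each construction has $\beta^*=0$ and independent standard normal errors. It specifies $c$ and the first $k+1$ covariates, where $k\to\infty$ and $k=o(N)$. The remaining covariates are standard normal and independent of everything else.

In each case $\Gamma$ is block diagonal. The block of the intercept is 1, and the block of $(\beta_l,\phi_{1l},\dots,\phi_{Tl})$ is
$$\begin{pmatrix}1&\iota'/T\\ \iota/T&I_T\end{pmatrix},$$
where $\iota$ denotes a vector of ones. Its eigenvalues lie between $1-T^{-1/2}$ and $1+T^{-1/2}$.

**Lemma 4.** *In these models, w.h.p. (3) has a unique solution, obtained by using only the intercept and the columns built from the first $k+1$ covariates. Moreover, every point of $I_1$ is within $O_p(\mu)$ of $\hat\beta_1$.*

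*Proof.* W.h.p. all penalties lie in $[\mu/2,C\mu]$, and the restricted problem is strictly convex by F2. Its residual satisfies $\|r\|_{NT}\le\|y\|_{NT}\le3$ w.h.p. and is independent of the omitted columns. Their scores $Z_l'r/(NT)$ are thus conditionally centered Gaussian with variance at most $C/N$. So w.h.p. all are smaller than $\mu/2$ in absolute value.

The restricted solution therefore solves (3). Since the residual is unique, every solution vanishes on the omitted columns.

By (10), $\|\hat\Theta_1\|_1=O_p(1)$. Hence $\hat b_1-\hat\beta_1=O_p(\mu)$ by (8), and $\hat\sigma_1=O_p(\sqrt L)$. ∎

From now on all vectors and matrices refer to the restricted problem. Put $S=Z'y/(NT)$. Let $\Psi(\tilde S)$ minimize
$$\tfrac12\gamma'\Gamma\gamma-\tilde S'\gamma+\mu\|\beta\|_1+\nu\|\phi\|_1 .$$
By strong convexity, $\Psi$ is $C$-Lipschitz. The optimality conditions say that $\hat\gamma=\Psi(S-(\hat\Gamma-\Gamma)\hat\gamma-\pi)$. Here $\pi=0$ without standardization. With it, $|\pi_l|\le\mu|\hat\Gamma_{ll}^{1/2}-1|$, so $\|\pi\|=O_p(\mu\sqrt{k/N})$. By F2, w.h.p. for every $\tilde S$,
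$$\|\hat\gamma-\Psi(\tilde S)\|\le C\|S-\tilde S\|+O_p\big(\sqrt{k/N}\big)\big(\mu+\|\Psi(\tilde S)\|\big).\tag{13}$$
We write $\operatorname{clip}(x)=(-\mu)\vee(x\wedge\mu)$ and $\operatorname{soft}(x)=x-\operatorname{clip}(x)$.

*Proof of Theorem 4(c).* Let $k=\lfloor1/(4T\nu^2)\rfloor$ and $c_i=\nu\sum_t\sum_{l=2}^{k+1}v_{itl}$. Then $ES$ equals $\nu$ on the blocks $l\ge2$ and zero elsewhere, and $\|S-ES\|=O_p(\sqrt{k/N})$. The optimality conditions show that $\Psi(ES)$ has $\beta_l=\nu-\mu$ for $l\ge2$ and all other entries zero. By (13), $\|\hat\beta\|=\sqrt k(\nu-\mu)+o_p(1)$. ∎

*Proof of Theorem 4(b).*

**Step 1: the model.** Let $k=\lfloor1/(4T\mu^2)\rfloor$, $e=\iota/\sqrt k\in\mathbb R^k$ and $\sigma_c^2=Tk\mu^2$, so that $\sigma_c\to1/2$. Independently draw $t_i$ uniform on $\{1,\dots,T\}$, $x_i=(x_{i2},\dots,x_{i,k+1})'\sim N(0,I_k)$, and standard normal $f_{it}$ and $u_i$. Set
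$$(v_{it2},\dots,v_{it,k+1})'=\sqrt T\,1\{t=t_i\}(I-ee')x_i+f_{it}e,$$
$$c_i=\mu\sum_t\sum_{l=2}^{k+1}v_{itl}=\mu\sqrt k\sum_tf_{it},\qquad v_{it1}=\sqrt T\Big(1\{t=t_i\}-\frac1T\Big)\frac{c_i}{\sigma_c}+\frac{u_i}{\sqrt T}.$$
Given $t_i$, the covariates are centered Gaussian with bounded covariance, so they are subgaussian. Direct calculation gives $E(v_{it}v_{it'}')=1\{t=t'\}I$, $E(v_{it1}c_i)=0$, $Ec_i^2=\sigma_c^2$ and $\|\phi^*\|_1=Tk\mu\le1/(4\mu)$.

**Step 2: reduction to independent blocks.** For $l\ge2$ define
$$P_{tl}=\frac{\sqrt T}N\sum_{i:t_i=t}x_{il}\bar y_i,\qquad W_l=\frac1{N\sqrt T}\sum_ix_{il}\dot\epsilon_{it_i},\qquad Y_l=\frac{1-1/T}{N\sigma_c}\sum_ix_{il}c_i,$$
and $\bar P_l=T^{-1}\sum_tP_{tl}$. Let $\tilde S$ have entry $\mu+P_{tl}$ at $\phi_{tl}$ and $\mu+\bar P_l+W_l$ at $\beta_l$ for $l\ge2$, and zeros elsewhere.

The terms involving $ee'x_i$, and the centered terms involving $f_{it}$, are $O_p(N^{-1/2})$ multiples of the unit vector $e$. The $T+2$ remaining entries of $S$ are also $O_p(N^{-1/2})$. Therefore
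$$\|S-\tilde S\|=O_p(N^{-1/2}),\qquad\big\|(\hat\Sigma_{1l}-Y_l)_{l\ge2}\big\|=O_p(N^{-1/2}).$$

Put $\tilde\gamma=\Psi(\tilde S)$. It vanishes when $P=W=0$, so $\|\tilde\gamma\|=O_p(\sqrt{k/N})$. By (13), $\|\hat\gamma-\tilde\gamma\|=o_p(\sqrt{k/N})$. Since $\|Y\|\le C\sqrt{k/N}$ w.h.p.,
$$\sum_{l\ge2}\hat\Sigma_{1l}\hat\beta_l=\sum_{l\ge2}Y_l\tilde\beta_l+o_p(k/N).\tag{14}$$

Minimizing out $\phi_{1l},\dots,\phi_{Tl}$ shows that $\tilde\beta_l=F(W_l,P_{1l},\dots,P_{Tl})$, where $F(W,P)$ is the unique solution $b$ of
$$\Big(1-\frac1T\Big)b=\operatorname{soft}\Big(W+\frac1T\sum_t\operatorname{clip}(\mu+P_t-b/T)\Big).$$
The function $F$ is $C$-Lipschitz and $F(0)=0$. It is nondecreasing in each argument, because the right side is nonincreasing in $b$ and nondecreasing in $(W,P)$. Substitution shows that $F=W+\bar P$ on the open set
$$\mathcal O=\big\{-1<\sqrt NP_t<0\text{ for all }t,\quad 0<\sqrt N(W+\bar P)<1\big\}.$$

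**Step 3: the bias.** Condition on all the draws except the $x_i$. The vectors $\sqrt N(Y_l,W_l,P_{1l},\dots,P_{Tl})$ are then i.i.d. centered Gaussian, and their covariance matrix converges in probability. The limit for the last $T+1$ coordinates is diagonal and nonsingular, while
$$N\operatorname{Cov}(Y_l,W_l)\to_p0,\qquad N\operatorname{Cov}(Y_l,P_{tl})\to_p\frac{1-1/T}{2\sqrt T}>0 .$$
In particular, $\mathcal O$ has conditional probability at least $1/C$ w.h.p.

The derivatives of $F$ are bounded and nonnegative, and $\partial F/\partial P_t=1/T$ on $\mathcal O$. By F4, the conditional mean of $NY_l\tilde\beta_l$ is at least $1/C$ w.h.p. Its conditional variance is bounded. Chebyshev's inequality and (14) give
$$\sum_{l\ge2}\hat\Sigma_{1l}\hat\beta_l\ge k/(CN)\quad\text{w.h.p.}$$

The Cauchy-Schwarz inequality now yields $\|\hat\beta\|\ge\sqrt{k/N}/C$. By (8), $|(\hat\Sigma\hat\beta)_1|\le C\mu$, and $\mu=o(k/N)$ by A4c). Hence $\hat\beta_1\le-k/(CN)$ w.h.p. Since $k/N\asymp1/(N\mu^2)$, Lemma 4 gives the remaining claims. ∎

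*Proof of Theorem 5(b).* Here $\Sigma=(1-1/T)I$ and $\bar\sigma^2=(T-1)/T^2$. Write $Y\lessapprox y_N$ if $Y=O_p(N^{\varepsilon'}y_N)$ for every $\varepsilon'>0$. Since $\vartheta<1$, we can fix $a$ with
$$\frac{1+\vartheta^2}2<a<\frac{2+\vartheta^2}3 .$$
Put $k=\lfloor N^a\rfloor$, $n=N^{a-\vartheta^2/2}$ and $\delta=\mu-\nu$. Each of
$$k/N,\qquad N\mu/n,\qquad n\sqrt k/N\tag{15}$$
then tends to zero at a polynomial rate.

**Step 1: the effects and a candidate solution.** Let $d_l=\operatorname{sign}\hat\Sigma_{1l}$ for $l\le k+1$. Let $\tilde d=(1,d',\dots,d')'$, with $T$ copies of $d$, and $B=(2Tk)^{-1/2}$. Define
$$c=H\big\{B\tilde d+\nu(H'H/N)^{-1}\tilde d\big\}$$
if $\|H'H/N-I\|\le1/2$, which holds w.h.p., and $c=0$ otherwise. Since $k\nu^2\to0$, we have $\|c\|^2\le N$ for large $N$.

Let $\check\beta$ minimize $\frac12\beta'\hat\Sigma\beta-(\xi+\nu d)'\beta+\mu\|\beta\|_1$, and put
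$$\check\phi=B\tilde d-(0,\check\beta',\dots,\check\beta')'/T+(H'H)^{-1}H'\bar\epsilon .$$
At $(\check\beta,\check\phi)$ we have $H'\bar r/N=\nu\tilde d$ and $g=\nu d$. By (8), this point is the solution provided $\operatorname{sign}\check\phi=\tilde d$. We verify that in Step 3.

**Step 2: the bias.** Given $\epsilon$ and the first covariate, the pairs $\sqrt N(\xi_l,\hat\Sigma_{1l})$, $l\ge2$, are i.i.d. centered Gaussian. Their covariance tends in probability to $\bar\sigma^2I_2$. Consider the counts
$$n_1=\#\{l:\ |\xi_l|\ge\delta-N^{-1/2}\},\qquad n_2=\#\{l\ge2:\ \xi_l\ge\delta+N^{-1/2},\ \hat\Sigma_{1l}\ge N^{-1/2}\}.$$
For $l\ge2$ both events have conditional probability $N^{-\vartheta^2/2+o_p(1)}$. Chebyshev's inequality gives $n_1\lessapprox n$ and $1/n_2\lessapprox1/n$.

Put $E=\hat\Sigma-\Sigma$, so that $\|E\|=O_p(\sqrt{k/N})$ and $\|E\|_{\max}\lessapprox N^{-1/2}$. The optimality conditions read
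$$(1-1/T)\check\beta=\operatorname{soft}(\xi+\nu d-E\check\beta).\tag{16}$$
Define $\tilde\beta$ by the same formula with $E=0$. W.h.p. $\|\xi\|_\infty\le\mu$, and then $(1-1/T)\tilde\beta_l=d_l(d_l\xi_l-\delta)_+$. Every product $\hat\Sigma_{1l}\tilde\beta_l$ is therefore nonnegative, and
$$\sum_{l\ge2}\hat\Sigma_{1l}\tilde\beta_l\ge\frac{n_2}N,\qquad\|\tilde\beta\|^2\le4n_1\|\xi\|_\infty^2\lessapprox\frac nN .$$

By (16), $\|\check\beta-\tilde\beta\|\le2\|E\check\beta\|$. Hence $\|\check\beta\|\lessapprox\sqrt{n/N}$ and $\|E\check\beta\|\lessapprox\sqrt{kn}/N$. If $\check\beta_l\ne0$, then either $l$ is counted in $n_1$ or $|(E\check\beta)_l|>N^{-1/2}$. The joint support of $\check\beta$ and $\tilde\beta$ thus has size at most $n_1+N\|E\check\beta\|^2\lessapprox n$. It follows that
$$\|\check\beta\|_1\lessapprox\frac n{\sqrt N},\qquad\Big|\sum_{l\ge2}\hat\Sigma_{1l}(\check\beta_l-\tilde\beta_l)\Big|\le\|E\|_{\max}\|\check\beta-\tilde\beta\|_1\lessapprox\frac nN\sqrt{\frac kN}.$$

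By (15), the last quantity and $\mu$ are both $o_p(n_2/N)$. Since $|(\hat\Sigma\check\beta)_1|\le3\mu$, we obtain $\check\beta_1\le-n_2/(CN)$ w.h.p. Hence $\check\beta_1/\mu\to_p-\infty$.

**Step 3: the signs.** By (16),
$$\|\check\beta\|_\infty\le2\big(\|\xi\|_\infty+\|E\|_{\max}\|\check\beta\|_1\big)\lessapprox n/N .$$
Given $X$, the entries of $(H'H)^{-1}H'\bar\epsilon$ are centered Gaussian with variance at most $C/N$ w.h.p., so their largest absolute value is $\lessapprox N^{-1/2}$. By (15), both quantities are $o_p(B)$. Thus $\operatorname{sign}\check\phi=\tilde d$ and $\hat\beta=\check\beta$ w.h.p. Lemma 4 completes the proof. ∎
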